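# On the isoperimetric problem for weighted Hamming distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend Harper's isoperimetric theorem to every weighted Hamming distance on the discrete cube, up to an additive error. A set which is at least as large as a ball has neighbourhoods at least as large as those of the ball, once the radius is increased by an absolute constant times the largest weight. An error of this order is necessary. The same result holds for increasing sets under any product measure. We deduce that, for functions of independent random variables with bounded differences, the largest gap between two given quantiles is attained up to such an error by a weighted Bernoulli sum. In particular Rio's inequalities hold around the median after a shift of this size. The Gaussian bound of Bentkus and Pinelis holds around the median with no shift and another absolute constant.

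**Keywords:** Harper's theorem; McDiarmid inequality; weighted Hamming distance; log-concavity; saddlepoint approximation.

**AMS MSC 2020:** 60E15; 05D05.

## 1 Introduction

Let $\Delta_1,\dots,\Delta_n$ be positive weights, and set
$$\delta=\max_i\Delta_i,\qquad D_n=\sum_i\Delta_i,\qquad \sigma_n^2=\sum_i\Delta_i^2 .$$
On a product of $n$ measurable spaces, consider the weighted Hamming distance
$$d(x,y)=\sum_i\Delta_i\mathbf 1_{x_i\ne y_i}.$$
"Lipschitz" will mean 1-Lipschitz for $d$, and $B^z=\{x:d(x,B)\le z\}$. Let $X=(X_1,\dots,X_n)$ have independent components, and let $Z=f(X)$ with $f$ measurable and Lipschitz. This covers the separately 1-Lipschitz functions on metric spaces of diameters $\Delta_i$.

McDiarmid's inequality [12] bounds $\mathbb P(Z-\mathbb EZ\ge\sigma_nx)$ by $e^{-2x^2}$. Bentkus [2] and Pinelis [14] obtained a Gaussian tail. With the constant of [14] and $Y$ standard normal,
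$$\mathbb P(Z-\mathbb EZ\ge\sigma_nx)\le 5.7\,\mathbb P(Y\ge2x).\tag{1.1}$$
Rio [15] improved the exponent and showed that $\sigma_n$ is not always the right scale when the weights are unequal. His Lemma 4.1 gives, for $t>0$,
$$\mathbb P(Z-\mathbb EZ\ge z)\le\exp\Big(\sum_i\ell(\Delta_it)-tz\Big),\qquad \ell(t)=\log\frac{e^t-1}{t}+\frac t{e^t-1}-1.\tag{1.2}$$

Behind these inequalities lies an isoperimetric question: given the measure of $B$, how small can $B^z$ be? Bounds around the mean answer it only roughly, because the mean and the median of $d(X,B)$ may differ by a multiple of $\sigma_n$. If $\mathbb P(X\in B)\ge1/2$, the classical estimate is
$$\mathbb P\big(d(X,B)\ge\sigma_nx\big)\le\exp\big(-2(x-x_0)^2\big)\quad\text{for }x\ge x_0=\sqrt{(\log2)/2}.\tag{1.3}$$
Talagrand [17, Section 2.2] asked, for equal weights, whether $x_0$ can be removed at the cost of a constant factor.

For equal weights there are exact isoperimetric results. Harper [10] proved that balls are extremal in the uniform cube. Bollobás and Leader [6] treated monotone sets in the biased cube, and Harper [11] treated a continuous limit of the Hamming graphs. Dzindzalieta [9] turned results of this kind into exact bounds around the mean. Related results are Bobkov's functional inequality on the cube [5] and the logarithmic asymptotics of Alon, Boppana and Spencer [1] for powers of a fixed graph. For unequal weights the symmetry between coordinates is lost, and balls are no longer extremal (Example 2.1). We know of no earlier analogue of Harper's theorem for arbitrary weights.

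We prove that balls are always extremal up to an error of order $\delta$. If $\mu$ is uniform on $\{0,1\}^n$, $H$ is a ball for $d$, and $\mu(B)\ge\mu(H)$, then
$$\mu(B^{z+C\delta})\ge\mu(H^z)\quad\text{for every }z\ge0,\tag{1.4}$$
where $C$ is an absolute constant. There is no condition on the dimension, the weights, the radius or the size of $B$. For weights in $[1,2]$ the error in (1.4) is bounded, whereas the shift in (1.3) has order $\sqrt n$. We do not compute $C$, and the value given by the proof is large.

Section 2 states the results on the cube. Section 3 deals with arbitrary product spaces and answers Talagrand's question for all weights. Section 4 proves the main estimate for weights of the same order. Section 5 removes this restriction by partitioning the weights.

## 2 The case of the discrete cube

Let $\mu$ be the product measure on $\Omega_n=\{0,1\}^n$ with $\mu(\omega_i=1)=q_i\in(0,1)$, and let
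$$S(\omega)=\Delta_1\omega_1+\dots+\Delta_n\omega_n .$$
A function is called increasing if it is nondecreasing in each coordinate. A set is increasing if its indicator is. For such a set $B$, the function $-d(\cdot,B)$ and the sets $B^z$ are increasing.

For a real random variable $U$ and $0<u<1$, let $Q_U(u)=\sup\{x:\mathbb P(U\ge x)\ge u\}$. This quantile function is nonincreasing and left-continuous. Moreover $Q_U(u)\ge x$ if and only if $\mathbb P(U\ge x)\ge u$.

**Definition 2.1.** *We write $U\preceq_aW$ if*
$$Q_U(u)-Q_U(v)\le Q_W(u)-Q_W(v)+a\quad\text{for all }0<u\le v<1 .$$
*We also set $d_\infty(U,W)=\sup_u|Q_U(u)-Q_W(u)|$.*

Thus $\preceq_0$ is the dispersive order. The bound $d_\infty(U,W)\le a$ means that $U$ and $W$ can be coupled within distance $a$. In particular $d_\infty$ is subadditive under independent sums.

**Theorem 2.1.** *There is an absolute constant $C$ such that, for all $n$, all $\Delta_i$ and $q_i$, and every increasing Lipschitz function $f$ on $\Omega_n$,*
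$$f\preceq_{C\delta}S.\tag{a}$$
*If $\mu$ is uniform, (a) holds for every Lipschitz function. Furthermore, for all $\Delta_i$ and $q_i$, there is a random variable $W$ with a log-concave density such that*
$$d_\infty(S,W)\le C\delta.\tag{b}$$

The nonempty sets $\{S\ge y\}$ are the balls centred at $(1,\dots,1)$. So the next statement contains (1.4).

**Theorem 2.2.** *There is an absolute constant $C$ with the following property. Let $H=\{S\ge y\}$ be nonempty and let $\mu(B)\ge\mu(H)$. Assume that $B$ is increasing or that $\mu$ is uniform. Then, for every $z\ge0$,*
$$\mu(B^{z+C\delta})\ge\mu(S\ge y-z)\ge\mu(H^z).$$

**Example 2.1.** Let $\mu$ be uniform on $\Omega_3$, with weights $(1,1,\varepsilon)$ and $\varepsilon<1$. The ball $H=\{S\ge1+\varepsilon\}$ and the set $B=\{\omega_1=1\}$ both have measure $1/2$. Now $\mu(H^\varepsilon)=3/4$, while $B^z=B$ for $z<1$. Hence (1.4) fails for every $C<1$.

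**Remark 2.1.** Monotonicity cannot be dropped for biased measures. Take $\Delta_i=1$, $q_i=2/3$, $v=1/2$ and $u$ close to $0$. The gap between the two quantiles is $2n/3+O(1)$ for $-S$, and $n/3+O(1)$ for $S$.

## 3 The general case: quantiles and medians

We return to the variable $Z$ of Section 1. For $q\in[0,1]^n$, let $S_q=\sum_i\Delta_ib_i$, where the $b_i$ are independent Bernoulli variables with means $q_i$.

**Theorem 3.1.** *There is an absolute constant $C$ such that, for every $Z$ and all $0<u\le v<1$, some $q\in[0,1]^n$ satisfies*
$$Q_Z(u)-Q_Z(v)\le Q_{S_q}(u)-Q_{S_q}(v)+C\delta .$$

Each $S_q$ is an admissible $Z$. So Theorem 3.1 determines, within $C\delta$, the largest possible gap between two quantiles under McDiarmid's assumptions.

We now take one of the quantiles to be a median. Set
$$P_{\rm Ber}(z,\Delta)=\sup_q\mathbb P(S_q-\mathbb ES_q\ge z).$$

**Theorem 3.2.** *There is an absolute constant $C$ such that, for every median $\operatorname{med}Z$ and every $z\ge0$,*
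$$\mathbb P(Z-\operatorname{med}Z\ge z+C\delta)\le P_{\rm Ber}(z,\Delta)\le\inf_{t>0}\exp\Big(\sum_i\ell(\Delta_it)-tz\Big).\tag{a}$$
*Moreover, for every $x\ge0$,*
$$\mathbb P(Z-\operatorname{med}Z\ge\sigma_nx)\le C\,\mathbb P(Y\ge2x).\tag{b}$$

**Remark 3.1.** The proof shows that the medians of $S_q$ lie within $20\delta$ of its mean. Hence the first bound in (a) is optimal up to the constant in the shift. By (a), all the tail bounds of [15] hold around the median after a shift of $C\delta$. For instance, Inequality (1.8) there gives
$$\mathbb P\big(Z-\operatorname{med}Z\ge D_n(1-x)+C\delta\big)\le x^{(1-x^2)D_n^2/\sigma_n^2}\quad\text{for }x\in[0,1].$$

**Remark 3.2.** Suppose that $\mathbb P(X\in B)\ge1/2$ and that $d(\cdot,B)$ is measurable. Then (b) gives $\mathbb P(d(X,B)\ge\sigma_nx)\le C\,\mathbb P(Y\ge2x)\le Ce^{-2x^2}$. This is the bound that Talagrand asked for, now with arbitrary weights.

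## 4 Proofs for comparable weights

In this section $1/2\le\Delta_i\le1$ for every $i$. We prove the following result.

**Proposition 4.1.** *There is a random variable $W$ with a log-concave density such that $d_\infty(S,W)\le C$ and $f\preceq_CW$ for every increasing Lipschitz function $f$. Here $C$ is an absolute constant.*

We add the coordinates one at a time, as in [5] and [17]. Lemma 4.1 shows that this costs nothing while the comparison law is log-concave. The law of $S$ is not, so we replace it at each step by a saddlepoint approximation. In the centre of the distribution the resulting errors are summable (Lemma 4.8). In the tails we use one approximation from above and one from below (Lemma 4.7).

For a function $\varphi$ on $\mathbb R$, put
$$T_k\varphi(x)=(1-q_k)\varphi(x)+q_k\varphi(x-\Delta_k).$$
Let $G$ and $H$ be nonnegative nonincreasing functions, with $G$ continuous, and let $z+a\ge0$. We denote by $\mathcal P_k(G,H,z,a)$ the statement that, for every increasing $B\subset\Omega_k$ and every real $y$,
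$$\mu(B)\ge G(y)>0\quad\Longrightarrow\quad\mu(B^{z+a})\ge H(y-z).$$
The pair $(G,H)$ is called *$z$-concave* if $H(y-z)=R(G(y))$ on $\{G>0\}$ for some concave function $R$. We shall check this by showing that the slope $H'(y-z)/G'(y)$ is nondecreasing in $y$. For example, $(G,G)$ is $z$-concave for all $z\ge0$ when $G$ is the tail function of a log-concave density, as observed by Bobkov [4].

**Lemma 4.1.** *Suppose that $(G,H)$ is $z$-concave, and that $\mathcal P_{k-1}(G,H,z,a)$ and $\mathcal P_{k-1}(G,H,z-\Delta_k,a)$ hold. Then $\mathcal P_k(T_kG,T_kH,z,a)$ holds.*

**Proof.** Let $\mu(B)\ge T_kG(y)>0$. Let $B_0\subset B_1$ be the sections of $B$ along the last coordinate, with measures $b_0\le b_1$. Set $g_0=G(y)$ and $g_1=G(y-\Delta_k)>0$.

Suppose first that $b_1\ge g_1$. The sections of $B^{z+a}$ at $0$ and $1$ contain $B_1^{z-\Delta_k+a}$ and $B_1^{z+a}$. Their measures are therefore at least $H(y-z)$ and $H(y-z-\Delta_k)$, as required.

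Otherwise $g_0<b_0\le b_1<g_1$. Each $b_i$ is a value of $G$, so $\mu(B_i^{z+a})\ge R(b_i)$. Let $\lambda$ be the nondecreasing affine function with $\lambda(g_0)=H(y-z)$ and $\lambda(g_1)=H(y-z-\Delta_k)$. Since $R(g_0+)\ge\lambda(g_0)$ and $R(g_1)=\lambda(g_1)$, concavity gives $R\ge\lambda$ on $(g_0,g_1]$. Hence
$$\mu(B^{z+a})\ge(1-q_k)\lambda(b_0)+q_k\lambda(b_1)\ge\lambda(T_kG(y))=T_kH(y-z).\qquad\square$$

A first consequence is a rough expansion estimate, obtained by ignoring the weights.

**Lemma 4.2.** *Let $N=\sum_i\omega_i$, let $\tau\ge0$, and let $n_\tau=\mathbb E(Ne^{\tau N})/\mathbb Ee^{\tau N}$. For every nonempty increasing $B$ and all integers $l,l'\ge0$,*
$$\mu(B^{l+l'+1})\ge\min\big(e^{l\tau}\mu(B),\ \mu(N\ge n_\tau-l')\big).$$

**Proof.** We may take all the weights equal to $1$, since this shrinks neighbourhoods. The sequence $p_j=\mu(N=j)$ is log-concave, being a convolution of Bernoulli laws. Let $G$ be the tail function of the density $p_{\lfloor y\rfloor}$. Then $(G,G)$ is 1-concave, in every dimension. The statement $\mathcal P(G,G,0,0)$ is trivial. Starting from the one-point space, Lemma 4.1 thus yields $\mathcal P_n(G,G,1,0)$.

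Write $\mu(B)=G(y)$. By iteration, $\mu(B^{l+l'+1})\ge G(y-l-l'-1)$. Let $j$ maximize $p_je^{\tau j}$. A mode of a sum of independent Bernoulli variables is within $1$ of its mean (Darroch [8]), so $j\le n_\tau+1$.

By log-concavity, $G(w-1)\ge e^\tau G(w)$ for $w\ge j+1$. If $y-l\ge j$, it follows that $G(y-l)\ge e^{l\tau}\mu(B)$. Otherwise
$$G(y-l-l'-1)\ge\mu(N\ge j-l'-1)\ge\mu(N\ge n_\tau-l').\qquad\square$$

We next define the approximating densities. Let $\pi(t)=e^t/(1+e^t)^2$. Fix a smooth even convex function $\kappa$ which vanishes on $[-2,2]$ and satisfies $\kappa''(t)=e^{11|t|}$ for $|t|\ge3$. Fix $\Lambda\ge1$ such that the first two derivatives of $\pi+\kappa''$ are bounded in absolute value by $\Lambda(\pi+\kappa'')$.

Call a smooth function $K$ on $\mathbb R$ *admissible* if $V=K''$ is positive and $|V'|,|V''|\le\Lambda V$. On the open interval $K'(\mathbb R)$, let $I$ be the Young transform of $K$, and put $t(x)=I'(x)$ and $V[x]=V(t(x))$. For an integer $M$ to be chosen, set
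$$\rho(x)=e^{-\Psi(x)}=\frac{e^{-I(x)}}{\sqrt{V[x]+M}},\qquad \hat\rho(x)=e^{-\hat\Psi(x)}=\rho(x)\exp\Big(\frac{4M}{V[x]+M}\Big).$$
Both functions are set to $0$ outside $K'(\mathbb R)$, and $\rho\le\hat\rho\le e^4\rho$. Apart from $M$ and a constant factor, $\rho$ is the saddlepoint density of Daniels [7].

**Lemma 4.3.** *If $M$ is large enough, the following holds for every admissible $K$. The functions $\rho$ and $\hat\rho$ are log-concave. Let $K_+(t)=K(t)+\log(1-q_k+q_ke^{t\Delta_k})$, with associated functions $\rho_+$ and $\hat\rho_+$. For real $t$, put $x=K_+'(t)$, $V=K''(t)$ and $v=K_+''(t)-V$. Then:*

*(a) $T_k\rho\le\rho_+$ on $\mathbb R$;*

*(b) $T_k\rho(x)\ge e^{-Mv/V^2}\rho_+(x)$ if $V\ge2\Lambda$;*

*(c) $T_k\hat\rho(x)\ge\hat\rho_+(x)$ if $V\ge M$.*

**Proof.** Here the implied constants depend only on $\Lambda$. Let $h(V)$ be either $\frac12\log(V+M)$ or $\frac12\log(V+M)-4M/(V+M)$. Then $\psi=I+h(V[\cdot])$ is $\Psi$ or $\hat\Psi$ respectively. We have $0<h'\le5/(V+M)$ and $|h''|\le9/(V+M)^2$. Also $I''=1/V[\cdot]$, the function $V[\cdot]$ is $\Lambda$-Lipschitz, and its second derivative is $O(1/V[\cdot])$. Therefore
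$$\psi'(w)=t(w)+O\Big(\frac1{V[w]+M}\Big),\qquad\psi''(w)=\frac1{V[w]}\Big(1+O\Big(\frac1{V[w]+M}\Big)\Big).\tag{4.1}$$
This gives the log-concavity for large $M$.

Let $x_0=K'(t)$. Let $b$ be a Bernoulli variable with mean $\theta=(x-x_0)/\Delta_k$, and put $\eta=\Delta_k(\theta-b)$. Then $|\eta|\le1$, $\mathbb E\eta=0$ and $\mathbb E\eta^2=v$. The law of $b$ is the exponential tilt of the Bernoulli law with mean $q_k$, and this change of measure gives
$$\frac{T_ke^{-\psi}(x)}{e^{-\psi_+(x)}}=e^{h(V+v)-h(V)}\,\mathbb Ee^{-\xi},\qquad\xi=\psi(x_0+\eta)-\psi(x_0)-t\eta.\tag{4.2}$$
Put $\alpha=\psi'(x_0)-t=O(1/(V+M))$.

By (4.1), for large $M$ we have $\psi''\ge1/(V+M/2)$ at the points of $K'(\mathbb R)$ within distance $1$ of $x_0$. So $\xi\ge\alpha\eta+\eta^2/(2V+M)$, and this remains true when $\xi=+\infty$. Hence
$$\log\mathbb Ee^{-\xi}\le-\frac v{2V+M}+O\Big(\frac v{(V+M)^2}\Big).$$
For the first choice of $h$, the logarithm of (4.2) is thus at most $v(O(1)-M/4)/(V+M)^2$, which is negative for large $M$. Outside $K_+'(\mathbb R)$ both sides of (a) vanish. This proves (a).

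If $V\ge2\Lambda$, then $[x_0-1,x_0+1]\subset K'(\mathbb R)$, because $K''(t+s)\ge Ve^{-\Lambda|s|}$. By (4.1), $\xi=\alpha\eta+\eta^2/(2V)+O(\eta^2/V^2)$. Consequently
$$\log\mathbb Ee^{-\xi}=-\frac v{2V}+O\Big(\frac v{V^2}\Big).$$
On $[V,V+v]$, the first choice of $h$ has $h'\ge1/(2V)-(M+1)/(2V^2)$, which gives (b). If $V\ge M$, the second has $h'\ge1/(2V)+M/(4V^2)$, which gives (c). $\square$

We now fix $M$ so that Lemma 4.3 holds and $M(\pi+\kappa'')\ge\max(2\Lambda,100)$ on $\mathbb R$. From now on $c$ and $C$ denote positive absolute constants, which may change from line to line.

Unless stated otherwise, $K(t)=\log\mathbb Ee^{tS}$ and $m=K'$. Thus $K'(\mathbb R)=(0,D_n)$. We put $G(y)=\int_y^\infty\rho$. With $\theta_i(\tau)=q_ie^\tau/(1-q_i+q_ie^\tau)$,
$$V(t)=\sum_i\Delta_i^2\theta_i'(t\Delta_i),\qquad I(m(t))=\sum_i\int_0^{t\Delta_i}\tau\,\theta_i'(\tau)\,d\tau.\tag{4.3}$$
Since $|\theta_i''|,|\theta_i'''|\le\theta_i'=\theta_i(1-\theta_i)$, we have $|V'|,|V''|\le V$. So $K$ is admissible and $V(t)\le e^{|t-s|}V(s)$. The function $V[\cdot]$ is 1-Lipschitz and tends to $0$ at both ends of $(0,D_n)$. Furthermore
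$$|\Psi'(x)-t(x)|\le\frac1{2(V[x]+M)},\qquad|\hat\Psi'(x)-t(x)|\le\frac5{V[x]+M}.\tag{4.4}$$

**Lemma 4.4.** *Let $0<x<D_n$.*

*(a) If $t(x)\ge0$, then $\mu(S\ge x-40)\ge c\rho(x)$.*

*(b) If $t(x)\ge1$, then $\mu(S\ge x)\le C\rho(x)$.*

*(c) If $|t(x)|\le2$ and $V[x]\ge100$, then $\mu(x-10\le S<x)\ge c\rho(x)$, and $\mu(|S-x|\le w)\le Ce^{3w}\rho(x)$ for all $w\ge0$.*

**Proof.** Let $t=t(x)$ and $V=V[x]$. Define the product probability $\mu_t$ by $d\mu=e^{-I(x)-t(S-x)}d\mu_t$. By the Berry–Esseen theorem, whose constant is less than $1$ (see [16]), the distribution function of $S-x$ under $\mu_t$ is within $V^{-1/2}$ of that of $\sqrt V\,Y$. Hence
$$\mu_t(|S-x|\le w)\le\frac{C(1+w)}{\sqrt{V+M}},\qquad\mu_t(x-10\le S<x)\ge\frac{0.4}{\sqrt V}\quad\text{if }V\ge100 .$$
This gives (c), and also (b) after summing over unit intervals.

Using Chebyshev's inequality when $V<100$, we get $\mu_t(|S-x|\le20)\ge c(V+M)^{-1/2}$ in all cases. Apply this at $x'=\max(x-20,m(0))$. Since $I(x')+20t(x')\le I(x)$ and $V[x']\le V[x]+20$, we obtain (a). $\square$

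The next two lemmas treat the cases where the induction in the tails cannot be used. The first concerns small radii, and the second concerns small variances.

**Lemma 4.5.** *If $V[x]\ge2M$ and $B$ is increasing with $\mu(B)\ge G(x+6)$, then $\mu(B^{65})\ge c\rho(x)$.*

**Proof.** Let $s=t(x)$. The interval $[x-1,x+7]$ lies in $(0,D_n)$, and $V[\cdot]\ge M$ on it. So $|t(\cdot)-s|\le1/2$ and $\Psi'\le s+1$ there. If $s\le7$, this gives $\mu(B)\ge c\rho(x)$. Assume that $s>7$. Then it gives $\mu(B)\ge e^{-8s}\rho(x)$.

Let $\tau=t(x-1)/2$, so that $\tau\ge s/3$ and $e^{24\tau}\mu(B)\ge\rho(x)$. By Lemma 4.2 with $l=24$ and $l'=40$, it is enough to show that $\mu(N\ge n_\tau-40)\ge c\rho(x)$.

Let $I_N$ and $V_N$ be the functions associated with $N$. Since $\tau\le t(x-1)\Delta_i\le2\tau$, (4.3) yields
$$I_N(n_\tau)\le I(x-1)\le I(x)-2\tau,\qquad V_N(\tau)\le4e^\tau V[x-1]\le4e^\tau(V[x]+1).$$
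The required bound now follows from Lemma 4.4(a), applied to $N$. $\square$

**Lemma 4.6.** *Let $s\ge0$, $V(s)\le3M$ and $y\ge x=m(s)$. If $B$ is nonempty and increasing with $\mu(B)\ge G(y)$, then $\mu(B^{y-x+C})\ge ce^{-I(x)}$.*

**Proof.** Let $J=\{i:\theta_i(s\Delta_i)>1/2\}$, and let $J'$ be its complement. A subscript $J$ or $J'$ refers to the sum over those coordinates only. Since $\Delta_i^2\theta(1-\theta)\ge\min(\theta,1-\theta)/8$,
$$D_J-m_J(s)\le24M,\qquad x-m_J(s)\le24M .$$
By (4.3), $I_J(m_J(s))\le I(x)$. Put $z=y-x+24M+3$.

Suppose first that some $\omega^*\in B$ has $S_{J'}(\omega^*)\le z$. For any $\omega$, the point $\omega\vee\omega^*$ belongs to $B$, so $d(\omega,B)\le z+D_J-S_J(\omega)$. Therefore $B^{z+24M+40}$ contains $\{S_J\ge m_J(s)-40\}$. This set is $\Omega_n$ if $J$ is empty. Otherwise it has measure at least $ce^{-I(x)}$, by Lemma 4.4(a).

Suppose now that $S_{J'}>z$ on $B$. Then $D_n>m_J(s)+z\ge y+3$. From any point of $B$ we can delete a set of ones in $J'$ of total weight in $[z-1,z]$, and the remaining point lies in $B^z$. So on $B$ the increasing events $B^z$ and $\{S_{J'}\ge z-1\}$ occur on disjoint sets of coordinates. The van den Berg–Kesten inequality [3] bounds the probability of such a disjoint occurrence by the product of the two probabilities. Hence
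$$\mu(B)\le\mu(B^z)\,\mu(S_{J'}\ge z-1).\tag{4.5}$$

Let $t=t(y+1)\ge s$. Since $V(t)\le3Me^t$, we have $\mu(B)\ge\int_y^{y+1}\rho\ge ce^{-I(y+1)-t}$. Moreover $I(x)\ge tm_J(s)-K_J(t)$ and $I(y+1)=t(y+1)-K_J(t)-K_{J'}(t)$. By the Chernoff bound,
$$\mu(S_{J'}\ge z-1)\le e^{K_{J'}(t)-t(z-1)}\le e^{I(x)-I(y+1)-t}.$$
Inserting these two estimates in (4.5) gives $\mu(B^z)\ge ce^{-I(x)}$. $\square$

**Lemma 4.7.** *If $x\le y<D_n$ and $B$ is increasing with $\mu(B)\ge G(y)$, then $\mu(B^{y-x+C})\ge c\rho(x)$.*

**Proof.** By (4.4), $\hat\rho$ attains its maximum at a point $x^*$ with $|t(x^*)|\le5/M$. For a small constant $\gamma>0$, let
$$H(x)=\gamma\hat\rho(\max(x,x^*)).$$
Then $H$ is nonincreasing and $H\ge\gamma\hat\rho$.

We first check that $(G,H)$ is $z$-concave for $z\ge6$. The slope $H'(x)/G'(x+z)$ vanishes for $x\le x^*$. For $x^*<x<D_n-z$ it equals
$$\gamma\,\hat\Psi'(x)\exp\big(\Psi(x+z)-\hat\Psi(x)\big).$$
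The factor $\hat\Psi'$ is nonnegative and nondecreasing there. So is the exponential factor: with $V=V[x]$, (4.4) gives
$$\Psi'(x+z)\ge\Psi'(x+6)\ge t(x)+\frac6{V+6}-\frac1{2(V+M-6)}\ge t(x)+\frac5{V+M}\ge\hat\Psi'(x).$$

Let an index $k$ refer to the first $k$ coordinates. We prove by induction on $k\ge1$ that $\mathcal P_k(G_k,H_k,z,a)$ holds for all $z\ge0$. The constants $a$ and $\gamma$ are determined by Lemmas 4.5 and 4.6 alone. The case $k=n$ implies the lemma.

Let $\mu(B)\ge G_k(y)>0$ and $x=y-z$. Replacing $x$ and $y$ by their maxima with $x_k^*$ does not increase $y-x$ or $G_k(y)$, and leaves $H_k(x)$ unchanged. So we may assume that $x\ge x_k^*$. Then $H_k(x)=\gamma\hat\rho_k(x)$ and $s=t_k(x)\ge-5/M$. There are three cases.

*Case 1: $V_k(s)\le2M$.* This includes $k=1$. If $s\ge0$, apply Lemma 4.6. If $s<0$, then $V_k(0)\le3M$, and we apply that lemma with $0$ in place of $s$ and $\max(y,m_k(0))$ in place of $y$. Either way $\mu(B^{z+C})\ge ce^{-I_k(x)}\ge H_k(x)$, for small $\gamma$.

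*Case 2: $V_k(s)>2M$ and $z\le6$.* Apply Lemma 4.5.

*Case 3: $V_k(s)>2M$ and $z>6$.* Here $k\ge2$ and $V_{k-1}(s)\ge M$. By Lemma 4.3(a), $\mu(B)\ge G_k(y)\ge T_kG_{k-1}(y)$, and the last term is positive since $y<D_k$. Lemma 4.1, the induction hypothesis and Lemma 4.3(c) give
$$\mu(B^{z+a})\ge T_kH_{k-1}(x)\ge\gamma\,T_k\hat\rho_{k-1}(x)\ge\gamma\hat\rho_k(x)=H_k(x).\qquad\square$$

Lemma 4.7 loses a constant factor. This is harmless in the tails, but not in the centre, where we use a second induction. Assume that $\Delta_i=1$ and $q_i=1/2$ for $i\le M$. For $M\le k\le n$ the function $K_k+M\kappa$ is admissible, and its derivative maps $\mathbb R$ onto $\mathbb R$. Let $\tilde\rho_k$ be the associated function $\rho$. Let $\tilde\zeta_k$ be its integral, and let $\widetilde W_k$ have density $\tilde\rho_k/\tilde\zeta_k$ and be independent of $\omega$.

**Lemma 4.8.** *Under this assumption, $c\le\tilde\zeta_n\le C$ and $d_\infty(\widetilde W_n,S+\widetilde W_M)\le C$. Moreover $f\preceq_C\widetilde W_n$ for every increasing Lipschitz $f$.*

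**Proof.** Put $s_k=V_k(0)$, and let $k>M$. In Lemma 4.3 applied to $K_{k-1}+M\kappa$, we have $V\ge2\Lambda$ and
$$v\le(s_k-s_{k-1})e^{|t|},\qquad V\ge s_{k-1}e^{-|t|},\qquad V\ge ce^{11|t|}.$$
Hence $V^2\ge cs_{k-1}^{7/4}e^{|t|}$. As $s_k\le2s_{k-1}$, it follows that
$$e^{-\varepsilon_k}\tilde\rho_k\le T_k\tilde\rho_{k-1}\le\tilde\rho_k,\qquad\varepsilon_k=C(s_k-s_{k-1})s_k^{-7/4}.\tag{4.6}$$
Since $\sum\varepsilon_k\le C$ and $\tilde\zeta_M$ is an absolute constant, $c\le\tilde\zeta_k\le C$.

Let $F_k$ be the tail function of $\widetilde W_k$, and $g$ its density. Log-concavity makes $g\circ F_k^{-1}$ concave on $(0,1)$. Thus $g\ge(\sup g)F_k(1-F_k)$. Also $\sup g\ge g(m_k(0))\ge cs_k^{-1/2}$. So the function $\log(F_k/(1-F_k))$ decreases at rate at least $cs_k^{-1/2}$. By (4.6), it changes by at most $2\varepsilon_k$ when $F_k$ is replaced by $T_kF_{k-1}$. Consequently
$$d_k:=d_\infty(\widetilde W_{k-1}+\Delta_k\omega_k,\widetilde W_k)\le C(s_k-s_{k-1})s_k^{-5/4},\qquad\sum_kd_k\le C.$$
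This proves the bound on $d_\infty$, because the first $M$ coordinates contribute at most $M$ to $S$.

Let $a_M=M$ and $a_k=a_{k-1}+2d_k$. We claim that $\mathcal P_k(F_k,F_k,z,a_k)$ holds for all $z\ge-1$. It is trivial if $z\le0$ or $k=M$. Otherwise, let $\mu(B)\ge F_k(y)$, so that $\mu(B)\ge T_kF_{k-1}(y+d_k)$. Lemma 4.1 and the induction hypothesis give
$$\mu(B^{z+2d_k+a_{k-1}})\ge T_kF_{k-1}(y-z-d_k)\ge F_k(y-z).$$
This proves the claim. Applying it to $B=\{f\ge Q_f(u)\}$, with $y=Q_{\widetilde W_n}(u)$ and $y-z=Q_{\widetilde W_n}(v)$, yields $f\preceq_{a_n}\widetilde W_n$. $\square$

**Proof of Proposition 4.1.** Insert $n_0\ge M$ new coordinates at the beginning, with $\Delta_i=1$ and $q_i=1/2$. This leaves the law of $f$ unchanged and moves $S$ by at most $n_0$. So it suffices to treat the enlarged cube.

The constants $c,C$ in Steps 1 and 2 will not depend on $n_0$. We choose a large absolute constant $r$ in terms of them and of the constants in Lemma 4.7. We then fix $n_0$ so large that $\sigma:=\sqrt{V(0)}\ge2r$ and $m(t+1/4)-m(t)\ge r$ for $|t|\le2$.

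Let $\zeta=\int\rho$, let $W$ have density $\rho/\zeta$, and write $\widetilde W=\widetilde W_n$. The construction commutes with the reflection $\omega\mapsto\mathbf 1-\omega$. Since $\Psi'\ge1/2$ on $[m(1),D_n)$,
$$\rho(x+w)\le e^{-w/2}\rho(x)\quad\text{and}\quad G(x)\le2\rho(x)\qquad\text{for }x\ge m(1),\ w\ge0.\tag{4.7}$$

*Step 1: the three tails in the centre.* Let $m(0)\le x\le m(2)$. The variable $\widetilde W_M$ has a fixed law, with all exponential moments finite by (4.1). Lemmas 4.8 and 4.4(c) give
$$|\mathbb P(\widetilde W\ge x)-\mu(S\ge x)|\le\mathbb P\big(|S-x|\le|\widetilde W_M|+C\big)\le C\rho(x).\tag{4.8}$$
Since $\mu(S\ge x)\le e^{-I(x)}$, it follows that $\mathbb P(\widetilde W\ge x)\le C\sigma\rho(x)$.

The functions $\rho$ and $\tilde\rho_n$ agree on $[m(-2),m(2)]$. Outside this interval their logarithms have slopes at least $1$ in absolute value. So each has mass at most $\rho(m(2))$ to the right of the interval, and at most $\rho(m(-2))$ to the left. Both numbers are at most $C/\sigma$, and the first is at most $C\rho(x)$. Hence $|\zeta-\tilde\zeta_n|\le C/\sigma$, so $c\le\zeta\le C$ for large $r$, and
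$$|\mathbb P(W\ge x)-\mathbb P(\widetilde W\ge x)|\le C\rho(x).\tag{4.9}$$

*Step 2: comparison of the quantiles.* On $[m(0)-r,m(0)]$ we have $V[\cdot]\ge\sigma^2/2$. By (4.4), $\Psi'(m(0)-r)\ge-(2r+1)/\sigma^2\ge-1/r$. By convexity, $\rho\ge\rho(x)/e$ on $[x-r,x]$ whenever $m(0)\le x<D_n$.

For $x\in[m(0),m(2)]$, each of $S$, $W$ and $\widetilde W$ therefore lies in $[x-r,x)$ with probability at least $cr\rho(x)$. For $S$ this uses Lemma 4.4(c). By (4.8) and (4.9), if $r$ is large, any two of these variables $U,U'$ satisfy
$$\mathbb P(U\ge x)\le\mathbb P(U'\ge x-r).\tag{4.10}$$
For $m(2)\le x<D_n$ and large $r$, Lemma 4.4(a,b) and (4.7) give
$$\mu(S\ge x)\le C\rho(x)\le\mathbb P(W\ge x-r),\qquad\mathbb P(W\ge x)\le Ce^{-r/2}\rho(x-r+40)\le\mu(S\ge x-r).$$
So (4.10) holds for $S$ and $W$, in both orders, at every $x\ge m(0)$. Together with the reflected inequalities, this yields $d_\infty(S,W)\le r+1$. In the same way,
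$$|Q_W(u)-Q_{\widetilde W}(u)|\le r\quad\text{if }m(-7/4)<Q_W(u)<m(7/4).\tag{4.11}$$

*Step 3: comparison with $f$.* Let $u\le v$, and put $y=Q_W(u)$ and $x=Q_W(v)$. We must show that
$$Q_f(u)-Q_f(v)\le y-x+C.\tag{4.12}$$
If $x$ and $y$ lie in $(m(-7/4),m(7/4))$, this follows from Lemma 4.8 and (4.11).

Suppose that they lie in $(m(3/2),D_n)$. The set $B=\{f\ge Q_f(u)\}$ has $\mu(B)\ge G(y)/\zeta$. By (4.7), for large $r$ there is $y'\in[y,y+r]$ with $0<G(y')\le\mu(B)$. Lemma 4.7 and (4.7) then give
$$\mu(B^{y-x+2r+C})\ge c\rho(x-r)\ge ce^{r/2}G(x)\ge G(x)/\zeta=v .$$
This proves (4.12) in that range.

By reflection, (4.12) holds when $x$ and $y$ lie in $(0,m(-3/2))$. The finitely many jumps of $Q_f$ are covered by left-continuity. The three intervals overlap and cover $(0,D_n)$. Adding at most three such inequalities gives (4.12) in general. $\square$

## 5 Partitions of the weights and proofs of the theorems

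As in Section 5 of [15], we group together weights of similar size. To combine the groups we need the following lemma.

**Lemma 5.1.** *Let $W$ and $W'$ be independent, with log-concave densities. If $F:\mathbb R^2\to\mathbb R$ is nondecreasing and 1-Lipschitz in each variable, then $F(W,W')\preceq_0W+W'$.*

**Proof.** We begin with a lattice version. Let $\nu=p\otimes p'$, where $p$ and $p'$ are positive log-concave probabilities on $\mathbb Z$. Let $e_1,e_2$ be the unit vectors, and let $H_j=\{(k,l):k+l\ge j\}$. For an increasing set $B\subset\mathbb Z^2$, put $B^+=(B-e_1)\cup(B-e_2)$. We show that
$$\nu(B)\ge\nu(H_j)\quad\Longrightarrow\quad\nu(B^+)\ge\nu(H_{j-1}).\tag{5.1}$$

We may assume that $H_j\setminus B$ is nonempty, and then so is $B\setminus H_j$. The sets
$$A=\{k:(k,j-1-k)\in B\},\qquad A'=\{k:(k,j-k)\notin B\}$$
are disjoint. Cut each into maximal intervals of consecutive integers. If $(k,l)\in B\setminus H_j$, the integers from $k$ to $j-1-l$ belong to $A$. If $(k,l)\in H_j\setminus B$, the integers from $j-l$ to $k$ belong to $A'$. Partition $B\setminus H_j$ into classes $U$, and $H_j\setminus B$ into classes $U'$, according to the maximal interval containing $k$.

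Take two classes $U$ and $U'$. If the interval of $U$ lies to the right of that of $U'$, every first coordinate in $U$ exceeds every first coordinate in $U'$. Otherwise every second coordinate in $U$ is at least every second coordinate in $U'$. The ratios $p(k-1)/p(k)$ and $p'(l-1)/p'(l)$ are nondecreasing. Therefore, for all pairs of classes,
$$\max_i\frac{\nu(U-e_i)}{\nu(U)}\ge\min_i\frac{\nu(U'-e_i)}{\nu(U')}.$$
Let $\lambda$ be the infimum of the left side over $U$.

For any point $w$, the first coordinates of $w+e_1$ and $w+e_2$ are consecutive. Hence the subsets $(U-e_1)\cup(U-e_2)$ of $B^+\setminus H_{j-1}$ are disjoint for distinct $U$. For the same reason, the sets $(U'-e_1)\cap(U'-e_2)$ cover $H_{j-1}\setminus B^+$. Thus
$$\nu(B^+\setminus H_{j-1})\ge\lambda\,\nu(B\setminus H_j)\ge\lambda\,\nu(H_j\setminus B)\ge\nu(H_{j-1}\setminus B^+),$$
which proves (5.1).

Now let $W$ and $W'$ have positive log-concave laws on $\varepsilon\mathbb Z$. Apply (5.1) repeatedly, starting from $B=\{F\ge Q_{F(W,W')}(u)\}$ and $j\varepsilon=Q_{W+W'}(u)+\varepsilon$. Each step lowers the level of $F$ by at most $\varepsilon$. We get $F(W,W')\preceq_\varepsilon W+W'$.

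Every log-concave density is a weak limit of such laws: convolve it with a narrow Gaussian density, restrict to a fine lattice, and normalize. Quantiles converge at continuity points, and left-continuity completes the proof. $\square$

**Proof of Theorem 2.1.** Say that a weighted cube has a *model $W$ with error $a$* if $W$ has a log-concave density, $d_\infty(S,W)\le a$, and $f\preceq_aW$ for every increasing Lipschitz $f$.

Suppose that two cubes have independent models $W$ and $W'$, with errors $a$ and $a'$. We show that their product has the model $W+W'$ with error $a+a'$. Convolution preserves log-concavity and $d_\infty$ is subadditive, so only the last condition needs proof. Let $f(\omega,\omega')$ be increasing and Lipschitz, and define
$$F_1(w,\omega')=\inf_{0<u<1}\Big(Q_{f(\cdot,\omega')}(u)+(w-Q_W(u))_+\Big).$$
This function is nondecreasing and 1-Lipschitz in $w$. It is increasing and Lipschitz in $\omega'$, because
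$$g\le g'+b\quad\text{implies}\quad Q_g\le Q_{g'}+b\qquad\text{for any constant }b.\tag{5.2}$$
Since $f(\cdot,\omega')\preceq_aW$, we have for every $v$
$$Q_{f(\cdot,\omega')}(v)-a\le F_1(Q_W(v),\omega')\le Q_{f(\cdot,\omega')}(v).$$
Taking $v$ uniform on $(0,1)$ shows that the quantile function of $F_1(W,\omega')$ lies between $Q_f-a$ and $Q_f$.

Repeat this construction in the variable $\omega'$, for each fixed $w$. We obtain a function $F$ as in Lemma 5.1, with $Q_f-a-a'\le Q_{F(W,W')}\le Q_f$. That lemma gives $f\preceq_{a+a'}W+W'$.

Now partition the coordinates into the sets $\{i:2^{-j-1}\delta<\Delta_i\le2^{-j}\delta\}$, $j\ge0$. By Proposition 4.1 and scaling, the $j$-th set, if nonempty, has a model with error $C2^{-j}\delta$. Hence $\Omega_n$ has a model with error $2C\delta$. This gives (b), and also $f\preceq_{6C\delta}S$, which is (a).

Finally let $\mu$ be uniform and let $f$ be any Lipschitz function. For $i=1,\dots,n$ in turn, put the two values of $f$ on each edge of direction $i$ in increasing order. This preserves the law of $f$. By (5.2) it also preserves the Lipschitz property and the monotonicity already obtained. The resulting function is increasing, so (a) applies to it. $\square$

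**Proof of Theorem 2.2.** If $y\le0$, then $B=\Omega_n$. Otherwise $u=\mu(H)$ lies in $(0,1)$, and $Q_S(u)$ is the smallest value of $S$ which is at least $y$. Following a monotone path from $\mathbf 0$ to $\mathbf 1$ shows that $Q_S(u)\le y+\delta$.

The function $f=-d(\cdot,B)$ has $Q_f(u)=0$. Let $v\in[u,1)$ satisfy $v\le\mu(S\ge y-z)$, so that $Q_S(v)\ge y-z$. Theorem 2.1 gives $Q_f(v)\ge-z-(C+1)\delta$. This means that $\mu(B^{z+(C+1)\delta})\ge v$, and we take the supremum over $v$. The last inequality of the theorem holds because $H^z\subset\{S\ge y-z\}$. $\square$

**Proof of Theorem 3.1.** We use a standard reduction to two-point spaces; see [17, Section 2.2] and [13]. Let $a=Q_Z(u)$ and $b=Q_Z(v)+\delta$. Then
$$\mathbb P(Z\ge a)\ge u,\qquad\mathbb P(Z\ge b)<v.\tag{5.3}$$
Fix $i$. The pair of probabilities in (5.3) is the mean of the pair of conditional probabilities given $X_i$. By Carathéodory's theorem it is a convex combination of three values of that pair. Move vertically down to the boundary of the corresponding triangle. This replaces the law of $X_i$ by a law on at most two points, and preserves (5.3). Do this for every $i$.

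Represent the resulting variable as a step function on $(0,1)^n$ with Lebesgue measure. Rearrange it in nondecreasing order in each coordinate in turn. Its law is unchanged, and by (5.2) the final function is increasing and Lipschitz for $d$.

Apply the two-point reduction again, and label each pair of points in increasing order. We obtain an increasing Lipschitz function $g$ on $\Omega_n$ which satisfies (5.3) for some $q\in[0,1]^n$. Therefore
$$Q_Z(u)-Q_Z(v)\le Q_g(u)-Q_g(v)+\delta .$$
Discard the deterministic coordinates and apply Theorem 2.1(a). $\square$

**Proof of Theorem 3.2.** Let $v=1/2+1/(4\sqrt n)$. For every $q$,
$$\mathbb P(S_q\ge\mathbb ES_q-20\delta)\ge v .$$
This follows from Chebyshev's inequality if $\operatorname{Var}S_q\le100\delta^2$, and from the Berry–Esseen theorem otherwise. The same bound holds for the lower tail, so the medians of $S_q$ lie within $20\delta$ of its mean. Also $Q_Z(v)\le\operatorname{med}Z$, since $v>1/2$.

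Let $C_1=C+20$, with $C$ as in Theorem 3.1, and let $u=\mathbb P(Z-\operatorname{med}Z\ge z+C_1\delta)$. Then $u\le1/2$. If $u>0$, Theorem 3.1 provides $q$ such that
$$z+C_1\delta\le Q_Z(u)-Q_Z(v)\le Q_{S_q}(u)-\mathbb ES_q+C_1\delta .$$
Hence $u\le\mathbb P(S_q-\mathbb ES_q\ge z)$. Together with (1.2), this proves (a).

To prove (b), put $A=C_1+1$. It is enough to consider $x\ge2A$. Let $S_q'$ be $S_q$ with one term of weight $\delta$ removed. By (a),
$$\mathbb P(Z-\operatorname{med}Z\ge\sigma_nx)\le\sup_q\mathbb P\big(S_q'-\mathbb ES_q'\ge\sigma_nx-A\delta\big).$$
The right side vanishes if $n=1$. Otherwise (1.1) bounds it by $5.7\,\mathbb P(Y\ge2w)$, where $w>0$ is defined by
$$\sigma_nx=A\delta+w\sqrt{\sigma_n^2-\delta^2}.$$
By the Cauchy–Schwarz inequality, $x^2\le A^2+w^2$. In particular $w\ge x/2$. The usual bounds on the Mills ratio then give $\mathbb P(Y\ge2w)\le Ce^{2A^2}\,\mathbb P(Y\ge2x)$, which proves (b). $\square$
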